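# Bounding How Many of the Best Solutions Can Trap a Polynomially Computable Neighborhood Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighborhood functions for NP-hard problems are expected to have many local optima that are not global optima, but the simple arguments for this only produce tied copies of one solution. This paper asks how many of the *best* solutions, with no ties among them, can all be local optima. Suppose that NP ⊄ coNP/poly. Then for every polynomially computable neighborhood function and every $\varepsilon>0$, there are arbitrarily large instances in which the $2^{n^{1-\varepsilon}}$ best solutions have distinct values and are all local optima. This holds for MAX Weighted Boolean SAT, MAX Clause Weighted SAT, Zero-One Integer Programming, Knapsack, and the metric traveling salesman problem, where $n$ counts variables, items, or cities. For the first three problems the bound rises to $2^{\Omega(n)}$ under a stronger hypothesis on certificates of unsatisfiability, while a nonuniform neighborhood function keeps it below $2^{n/2+2}$. The lower bounds come from formulas in which no satisfying assignment has another one as a neighbor. Such formulas exist for every neighborhood function of size at most $2^{n^{1-\varepsilon}}$ whose membership relation is in NP/poly, and for this class the assumption NP ⊄ coNP/poly is also necessary.

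**Subject Classification:** analysis of algorithms, computational complexity

**Key words:** Computational complexity, Local search algorithms, Neighborhood transformations, Local optima

## 1. Introduction

A local search algorithm repeatedly replaces a solution by one of its neighbors. If it accepts only improvements, it stops at a local optimum, which is termed an *L-local* when it is not a global optimum. Armstrong and Jacobson (2006) suggest that possibly every polynomially computable neighborhood function for an NP-hard problem has exponentially many L-locals. They introduce *neighborhood transformations*, which preserve the ranking of solutions by value, and show that MAX Weighted Boolean SAT (MWBS), MAX Clause Weighted SAT (MCWS), and Zero-One Integer Programming (ZOIP) are NPO-complete under these transformations.

A count of L-locals can be inflated by ties. Adding unused variables to an instance of MCWS replaces each solution by many copies of equal value. A neighborhood function with polynomially many L-locals must improve one of these copies, and this implies P = NP. The argument exposes only one difficult solution, and it fails once the ties are broken, because almost every copy can then be improved by moving to another copy.

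Since neighborhood transformations preserve ranks, they invite a sharper question. *List the solutions from the best one downward. For how long can the list contain neither a tie nor a solution that the neighborhood function improves?* This number is called the *trap order*. A small trap order would be a modest guarantee, namely that *one* of the leading solutions of a tie-free instance can be improved.

This paper shows that even this guarantee is unavailable unless NP ⊆ coNP/poly, which would collapse the polynomial hierarchy (Yap, 1983). Under that assumption, every polynomially computable neighborhood function has trap order at least $2^{n^{1-\varepsilon}}$ on some arbitrarily large instances. This holds for the three problems above, for Knapsack, and for the metric traveling salesman problem (TSP). Under a stronger hypothesis, stated in Section 2, the bound for MWBS, MCWS, and ZOIP is $2^{\Omega(n)}$, with a constant that depends on the neighborhood function.

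The bounds are obtained from *frozen* instances, in which no solution has any other solution as a neighbor. The neighborhoods may depend arbitrarily on the instance data. They need not even be searchable, provided that they are not too large and that membership in them has short certificates.

Earlier lower bounds either restrict the neighborhood function or guarantee only one difficult solution. Papadimitriou and Steiglitz (1977) show that a polynomially searchable TSP neighborhood has an L-local unless P = NP, and Armstrong and Jacobson (2003) treat several other problems. Papadimitriou and Steiglitz (1978) construct exponentially many second best tours, all tied, that are local optima for edge exchanges. Rödl and Tovey (1987) and Armstrong and Jacobson (2005) obtain exponential bounds without complexity assumptions, but for neighborhoods that are independent of the instance data. Yato and Seta (2003) study the hardness of finding another solution from given ones, and Kobayashi et al. (2025) study the hardness of finding two local optima of standard neighborhoods. In contrast, the instances built here defeat an arbitrary efficient algorithm from each of exponentially many starting points at once.

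The construction lets a solution choose entries from a table of hard formulas and exhibit their satisfying assignments. This resembles the one-time signatures of Lamport (1979). Krajíček et al. (1990) also combine many instances, to show that a few improved solutions do not help an optimizer. Indexing a table by the symbols of a codeword appears in Yamakawa and Zhandry (2022).

The main difficulty is that a solution is much longer than a single satisfying assignment of a table entry. Among exponentially many solutions, some may therefore happen to encode useful hints. The closest technical precedent is Drucker (2013), who uses NP ⊄ coNP/poly to bound the success probability of SAT solvers by a nearly exponentially small quantity. That theorem supplies no solution to the solver, and it is not used here. The minimax argument below is in the spirit of Drucker (2015), and it yields one-sided indistinguishability of the kind studied by Rudich (1997). The new step is to compare the instance with one in which every table entry is satisfiable. There, the neighborhood function becomes a sparse graph that is independent of the hidden solution set.

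All of the results concern the worst case. They do not conflict with the good performance of local search on typical instances.

The paper is organized as follows. Section 2 gives definitions and the results quoted from the literature. Section 3 shows that neighborhood transformations carry lower bounds on the trap order, and establishes two limits on such bounds. Section 4 constructs frozen instances and derives the main results. Section 5 gives conclusions and open questions.

## 2. Definitions and Background

An NPO problem assigns to each instance $I$ a set $\mathrm{SOL}(I)$ of solutions. Solutions have polynomial length, and they can be recognized and evaluated in polynomial time. All problems are treated as maximization problems, so tour lengths are negated. A solution has *order* $j$ if its value is the $j$th largest of the values that occur.

A *neighborhood function* $\eta$ assigns a set $\eta(I,s)\subseteq \mathrm{SOL}(I)$ to each solution $s$. The solution is a *local optimum* if no member of $\eta(I,s)$ has a larger value. The function is *polynomially computable* if a polynomial time *search algorithm* returns a better neighbor whenever one exists, and otherwise reports that there is none. Throughout, the search algorithm is also allowed to be a family of polynomial size circuits, which strengthens the lower bounds.

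**DEFINITION 1.** The *trap order* $\tau_\eta(I)$ is the largest $K\ge 0$ such that, for each $j\le K$, exactly one solution has order $j$ and that solution is a local optimum.

An instance with trap order $K\ge1$ has at least $K-1$ L-locals, none of which is tied with any other solution.

A nondeterministic circuit accepts an input if some setting of its guess bits makes it output 1. The class NP/poly consists of the languages accepted by such circuits of polynomial size.

**DEFINITION 2.** A neighborhood function $\eta$ is *certifiable* if $\{(I,s,s'):s'\in\eta(I,s)\}$ is in NP/poly. An instance $I$ is *frozen* for $\eta$ if $\eta(I,s)\subseteq\{s\}$ for every $s\in\mathrm{SOL}(I)$.

A *neighborhood transformation* from $A$ to $B$ consists of polynomial time maps $f$ and $q$. The map $f$ sends instances of $A$ to instances of $B$. For each $I$, the map $q$ injects $\mathrm{SOL}_A(I)$ into $\mathrm{SOL}_B(f(I))$, and it can be inverted, and its image recognized, in polynomial time. Two conditions are required:

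(i) $q$ preserves equalities and strict inequalities between values.

(ii) No solution outside the image of $q$ is better than any solution inside it.

The following problems are used.

**MWBS:** Given a Boolean formula and nonnegative integer weights $w_1,\dots,w_n$, maximize $\sum_i w_ix_i$ over the satisfying assignments. **MWCNF** and **MWB3S** are the cases of CNF and 3-CNF formulas.

**MCWS:** Given weighted clauses, maximize the weight of the satisfied clauses over all assignments. **MCW3S** is the case of three literals per clause.

ZOIP, (0–1) Knapsack, and the symmetric metric TSP have their usual meanings. A tour is identified with its set of edges.

The *length* of a CNF formula $F$ is its number of variables plus its number of literal occurrences. Clauses are assumed to be nonempty. Let $I(F)$ denote the instance of MWCNF with formula $F$ and weights $w_i=2^{i-1}$. The solutions of $I(F)$ have distinct values. Hence, if $I(F)$ is frozen, its trap order equals its number of solutions.

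The bounds of the form $2^{\Omega(n)}$ use the following assumption.

**HYPOTHESIS H.** *For every $\beta$ there is an integer $r\ge1$ such that, for infinitely many $h$, no nondeterministic circuit of size $2^{\beta h}$ recognizes the unsatisfiable formulas among the CNF formulas with $rh$ variables and at most $2^h$ clauses.*

Hypothesis H follows from a nonuniform, co-nondeterministic form of FPT ≠ W[1]. Indeed, the existence of an $r$-clique in a graph with $v$ vertices is expressed by $r\lceil\log_2 v\rceil$ variables, which name $r$ vertices, and at most $4r^2v^2$ clauses, which forbid pairs of names that are not edges. Take $h=3\lceil\log_2v\rceil$. If H fails, then for every $r$ and all large $v$, the graphs with no $r$-clique are recognized by nondeterministic circuits of size $v^{c}$, with $c$ independent of $r$.

Hypothesis H concerns clauses of unbounded width. The subexponential algorithms reported in 2026 for clauses of fixed width do not by themselves extend to this case (Kundu et al., 2026).

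Three known results are needed.

**(G)** (Gallager, 1963). There is a constant $0<\delta<1$ with the following property. For every sufficiently large multiple $k$ of 6, some subspace $C_0\subseteq\mathbb F_2^k$ is defined by $k/2$ parity equations in six variables each, and every nonzero vector of $C_0$ has at least $\delta k$ nonzero entries.

**(VV)** (Valiant and Vazirani, 1986; see Arora and Barak, 2009, Chapter 17). Let $X\subseteq\mathbb F_2^m$ be nonempty. Choose $j$ uniformly from $\{2,\dots,m+1\}$, and then choose $j$ uniformly random affine equations. With probability at least $1/(8m)$, exactly one member of $X$ satisfies them.

**(GS)** (Goldwasser and Sipser, 1986, with the verifier's coins fixed by advice). Let $M$ be a probabilistic polynomial time algorithm. Some language in NP/poly contains every triple $(x,y,1^t)$ with $\Pr[M(x)=y]\ge2^{-t}$, and contains no triple with $\Pr[M(x)=y]<2^{-t-1}$.

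## 3. Fundamental Results Regarding the Trap Order

Proposition 1 shows that a neighborhood transformation loses at most one unit of trap order.

**PROPOSITION 1.** *Let $(f,q)$ be a neighborhood transformation from $A$ to $B$, and let $\eta$ be polynomially computable for $B$. Then $A$ has a certifiable, polynomially computable neighborhood function $\eta'$ such that $|\eta'(I,s)|\le1$ and $\tau_\eta(f(I))\ge\tau_{\eta'}(I)-1$ for all $I$ and $s$.*

*Proof.* Run the search algorithm of $\eta$ on $(f(I),q(s))$. If it returns a better solution $t$, then $t$ is in the image of $q$ by (ii), and $q^{-1}(t)$ is better than $s$ by (i). In this case let $\eta'(I,s)=\{q^{-1}(t)\}$, and otherwise let $\eta'(I,s)=\emptyset$. The function $\eta'$ is certifiable and polynomially computable. Moreover, $s$ is a local optimum of $\eta'$ exactly when $q(s)$ is a local optimum of $\eta$.

Let $K=\tau_{\eta'}(I)\ge1$, and let $s_j$ be the solution of order $j\le K$. The values of $q(s_1),\dots,q(s_K)$ strictly decrease. By (i) and (ii), no other solution of $f(I)$ is better than $q(s_K)$. Hence $q(s_j)$ is the only solution of order $j$ for each $j<K$. □

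Proposition 2 records transformations of small size. They adapt standard reductions (Karp, 1972; Hopcroft and Ullman, 1979), and details are included because the solutions must correspond one-to-one.

**PROPOSITION 2.** *MWCNF neighborhood transforms to MWBS, ZOIP, and MCWS without changing the number of variables. It neighborhood transforms to MWB3S, MCW3S, Knapsack, and the metric TSP in such a way that a formula of length $L$ yields $O(L)$ variables, items, or cities.*

*Proof.* Let $F$ be the formula and let $W=1+\sum_iw_i$. In each case below, the correspondence between solutions can be computed, inverted, and recognized in polynomial time.

MWCNF is a special case of MWBS. For ZOIP, write each clause as a linear inequality. For MCWS, give each clause of $F$ the weight $W$, and add the unit clause $(x_i)$ with weight $w_i$. Every satisfying assignment is then better than every other assignment.

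For MWB3S, shorten long clauses by introducing variables of weight zero, each constrained to equal the disjunction of two literals. Fill out short clauses with further variables that are forced to be false. Each satisfying assignment extends uniquely. The transformation in Theorem 3 of Armstrong and Jacobson (2006), which triples the number of variables, then gives MCW3S.

For Knapsack, write sizes with one digit for each variable and each clause, in a base large enough to prevent carries. Each literal is an item. Its size has a 1 in the digit of its variable, and its number of occurrences in a clause in the digit of that clause. For a clause with $d$ literals, choose $e$ with $2^{e-1}\le d<2^e$, and add items of sizes $1,2,\dots,2^{e-1}$ in its digit. The capacity $B$ has a 1 in each variable digit and the corresponding $2^e$ in each clause digit. Selections of total size exactly $B$ correspond one-to-one to satisfying assignments. Let the profit of an item be $W$ times its size, plus $w_i$ for the literal $x_i$. These selections have profit $WB+\sum_iw_ix_i$, and all other feasible selections have profit below $WB$.

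For the TSP, first add the clauses $(x_i\vee\bar x_i)$, so that every literal occurs. A clause with $d$ literal occurrences becomes a gadget with vertices $a_j,b_j$ for $j\in\mathbb Z_d$, one pair for each occurrence. Its arcs are $a_j\to b_j$ and, if $d\ge2$, also $a_j\to a_{j+1}$ and $b_{j+1}\to b_j$. Add vertices $u_1,\dots,u_n$, with $u_{n+1}=u_1$. For each literal of $x_i$, list its occurrences. Join $u_i$ to the first $a$-vertex, each $b$-vertex to the next $a$-vertex, and the last $b$-vertex to $u_{i+1}$. These arcs form the *track* of the literal.

Given a Hamiltonian cycle and a gadget, let $J$ be the set of $j$ for which $a_j$ is entered from outside the gadget. This set is nonempty. If $j\notin J$, the cycle uses $a_{j-1}\to a_j$, and therefore uses $b_j\to b_{j-1}$. If $j\in J$, it uses $a_{j-1}\to b_{j-1}$, and therefore leaves the gadget at $b_j$. Thus $J$ determines the arcs used in the gadget. For every nonempty $J$, these arcs cover the gadget by paths from $a_j$ to $b_j$, $j\in J$. Consequently, a Hamiltonian cycle follows one track for each variable, and Hamiltonian cycles correspond one-to-one to satisfying assignments.

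Replace each vertex by an undirected path on three vertices, with incoming arcs attached at one end and outgoing arcs at the other. This preserves the correspondence. Give the first edge on the track of $\bar x_i$ the length $w_i$, every other edge the length 0, and every nonedge the length $W$. The tour of a satisfying assignment has length $\sum_iw_i(1-x_i)<W$, and every other tour has length at least $W$. Adding $W$ to all distances makes the instance metric. □

The next two propositions limit what can be proved. Proposition 3 shows that frozen instances for certifiable neighborhood functions require the assumption NP ⊄ coNP/poly.

**PROPOSITION 3.** *If NP ⊆ coNP/poly, then MWCNF has a certifiable neighborhood function with $|\eta(I,s)|=1$ and no L-locals. No instance with two or more solutions is frozen for it.*

*Proof.* Let $\eta(I,s)$ contain only the lexicographically first global optimum. This relation is in coNP, and the assumption gives coNP ⊆ NP/poly. □

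Proposition 4 shows that the trap order can be kept near the square root of the number of assignments.

**PROPOSITION 4.** *Each of MWBS, MCWS, and ZOIP has a neighborhood function, searchable by polynomial size circuits, with $\tau_\eta(I)<2^{n/2+2}$ for every instance with $n$ variables.*

*Proof.* Fix $n$ and the number $N$ of bits in the instance, and let $K=\lceil2^{n/2+2}\rceil$. It suffices to consider instances with unique solutions $s_1,\dots,s_K$ of orders $1,\dots,K$. For a random affine map $g:\mathbb F_2^n\to\mathbb F_2^n$, the points $g(s_j)$ are uniform and pairwise independent. The number of $j$ with $g(s_j)\in\{s_1,\dots,s_{j-1}\}$ has mean $K(K-1)/2^{n+1}\ge4$, and its variance is at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/4$.

There are at most $2^N$ instances. Hence some maps $g_1,\dots,g_N$ include, for each instance, a map that improves one of $s_1,\dots,s_K$. Let $\eta(I,s)$ consist of the feasible points among $g_1(s),\dots,g_N(s)$. □

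## 4. Instances on Which Local Search Cannot Move

This section begins with three lemmas, which are combined in Proposition 5 to produce frozen instances. A nondeterministic circuit *separates* a pair of sets $(U_0,U_1)$ if it accepts every member of $U_0$ and rejects every member of $U_1$.

Let $\mathcal F$ be a set of CNF formulas over $m$ variables, and let $1\le p\le m$. For $F\in\mathcal F$ and a system $\Psi$ of $m+1$ affine equations over $\mathbb F_2$, define $F_\Psi$ as follows. Divide the variables into $\lceil m/p\rceil$ groups of size at most $p$. For each equation, introduce one variable per group to hold the running sum. Add to $F$ clauses that define these sums and fix the last one.

The formula $F_\Psi$ has
$$\ell=m+(m+1)\lceil m/p\rceil$$
variables. It has at most $(m+1)(\lceil m/p\rceil+1)2^{p+2}$ new clauses, each with at most $p+2$ literals. Its satisfying assignments correspond one-to-one to those of $F$ that satisfy $\Psi$.

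Let $U_0$ and $U_1$ be the sets of formulas $F_\Psi$ with no satisfying assignment and with exactly one, respectively. Suppose that all the formulas involved are encoded as padded lists of clauses with $\sigma\ge\ell$ bits. Lemma 1 shows that separating these sets is as hard as certifying unsatisfiability.

**LEMMA 1.** *If a nondeterministic circuit of size $S$ separates $(U_0,U_1)$, then a nondeterministic circuit of size $(S\sigma)^{O(1)}$ recognizes the unsatisfiable members of $\mathcal F$. The constant in the exponent is absolute.*

*Proof.* Draw $t=8m(\sigma+1)$ independent systems as in (VV), and pad each with equations $0=0$. For a fixed satisfiable $F$, the probability that no $F_{\Psi_i}$ is in $U_1$ is less than $2^{-\sigma}$. Hence the systems can be fixed so that every satisfiable $F\in\mathcal F$ has some $F_{\Psi_i}\in U_1$. If $F$ is unsatisfiable, every $F_{\Psi_i}$ is in $U_0$. Accept $F$ when the separating circuit accepts all $t$ formulas. □

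Lemma 2 converts the absence of a separating circuit into a statement about distributions.

**LEMMA 2.** *There is an absolute constant $c_0$ with the following property. Let $U_0,U_1\subseteq\{0,1\}^\sigma$, $S\ge1$, and $0<\theta<1$. If no nondeterministic circuit of size $c_0\sigma S/\theta^2$ separates $(U_0,U_1)$, then there are distributions $D_0$ on $U_0$ and $D_1$ on $U_1$ such that*
$$\Pr_{D_0}[E\text{ accepts}]\le\Pr_{D_1}[E\text{ accepts}]+\theta \tag{1}$$
*for every nondeterministic circuit $E$ of size at most $S$.*

*Proof.* Both sets are nonempty, since otherwise a constant circuit separates them. Write $E(\varphi)=1$ for acceptance and $E(\varphi)=0$ for rejection. Consider the finite game in which one player chooses $E$, the other chooses $(\varphi_0,\varphi_1)\in U_0\times U_1$, and the first receives $E(\varphi_0)-E(\varphi_1)$. The expected payoff depends only on the marginals of the second player's strategy. If the conclusion fails, the minimax theorem therefore gives a distribution on circuits with expected payoff at least $\theta$ against every pair.

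Sample $t=\lceil4\sigma/\theta^2\rceil$ circuits from this distribution. By Hoeffding's inequality, a fixed pair violates
$$\sum_jE_j(\varphi_0)>\sum_jE_j(\varphi_1)$$
with probability at most $\exp(-t\theta^2/2)<4^{-\sigma}$. Hence some sample satisfies this inequality for all pairs.

Accept $\varphi$ if at least $\min_{\varphi_0\in U_0}\sum_jE_j(\varphi_0)$ of the sampled circuits accept it, each using its own guess bits. This is a nondeterministic circuit of size $O(tS)$ that separates $(U_0,U_1)$, a contradiction. □

Now let $k$ and $C_0$ be as in (G), let $h\ge1$, and put $\Sigma=\mathbb F_2^{4h}$. Regard $c=(c_1,\dots,c_k)\in\Sigma^k$ as a matrix with $4h$ rows. Let $C$ be the space of those $c$ whose rows all lie in $C_0$. Then $\dim C\ge2hk$, and every nonzero codeword $c\in C$ has $c_i\ne0$ for at least $\delta k$ indices $i$.

A *pattern* is a set $P\subseteq\{1,\dots,k\}\times\Sigma$. A codeword $c$ *lies in* $P$ if $(i,c_i)\in P$ for every $i$. Lemma 3 gives a random pattern that contains many codewords but usually contains no arc of a given sparse graph.

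**LEMMA 3.** *Let $\kappa\ge0$ be an integer and let $\Delta\ge1$ satisfy*
$$\kappa+\log_2\Delta+2\le\delta hk. \tag{2}$$
*There is a random pattern $P$ with the following properties.*

(a) *Exactly $2^\kappa$ codewords always lie in $P$.*

(b) *For every fixed directed graph on $C$ with no loops and with out-degrees at most $\Delta$, the probability that both ends of some arc lie in $P$ is at most $1/4$.*

*Proof.* Choose independent, uniformly random $h\times4h$ binary matrices $H_1,\dots,H_k$. Start with $V_i=\ker H_i$, and let
$$\Lambda=C\cap(V_1\times\dots\times V_k).$$
Initially $\dim\Lambda\ge2hk-hk\ge\kappa$. Replacing one $V_i$ by a hyperplane of $V_i$ lowers $\dim\Lambda$ by at most one, and $\Lambda=\{0\}$ when every $V_i=\{0\}$. Make such replacements, by a fixed rule, until $\dim\Lambda=\kappa$.

Next choose $c^*\in C$ uniformly and independently, and let
$$P=\{(i,a):a\in c_i^*+V_i\}.$$
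The codewords lying in $P$ are exactly those of $c^*+\Lambda$. This proves (a).

Fix distinct $c,c'\in C$. Both lie in $P$ exactly when $c-c'\in\Lambda$ and $c^*\in c+\Lambda$. The first event implies $H_i(c_i-c_i')=0$ for all $i$, so it has probability at most $2^{-\delta hk}$. Given $\Lambda$, the second event has probability $2^\kappa/|C|$. Summing over at most $\Delta|C|$ arcs gives the bound $\Delta2^{\kappa-\delta hk}\le1/4$. □

The instances can now be defined. Let $U_0$ and $U_1$ be as in Lemma 1. A *table* $T$ assigns a formula $\varphi_{i,a}\in U_0\cup U_1$ to each pair $(i,a)\in\{1,\dots,k\}\times\Sigma$. The formula $F_T$ has variables $c_i\in\Sigma$ and $y_i\in\{0,1\}^\ell$ for $i=1,\dots,k$, so it has
$$n=k(4h+\ell)$$
Boolean variables. Its clauses are of two kinds.

1. Each of the $2hk$ parity equations that define $C$ is written as 32 clauses.
2. For every $(i,a)$ and every clause $Q$ of $\varphi_{i,a}$, there is a clause $(c_i\ne a)\vee Q(y_i)$. Here $(c_i\neq a)$ is a disjunction of $4h$ literals.

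Thus $(c,y)$ satisfies $F_T$ exactly when $c\in C$ and each $y_i$ satisfies $\varphi_{i,c_i}$. A codeword $c$ yields exactly one solution, denoted by $s_c$, if all the formulas $\varphi_{i,c_i}$ are in $U_1$. Otherwise it yields none.

Proposition 5 is the central result. Put $R=k\,16^h\sigma$, which is the number of bits in a table.

**PROPOSITION 5.** *For every certifiable neighborhood function $\eta$ for MWCNF, there is a constant $\alpha$, depending only on $\eta$, with the following property. Suppose that* (2) *holds, that $|\eta(I,s)|\le\Delta$ on all instances with $n$ variables, and that no nondeterministic circuit of size $R^\alpha$ separates $(U_0,U_1)$. Then for some table $T$, the instance $I(F_T)$ is frozen and has exactly $2^\kappa$ solutions.*

*Proof.* For each pattern $P$, let $E_P$ be a nondeterministic circuit whose input is a table $T$. It constructs $I=I(F_T)$ and guesses two solutions $(c,y)$ and $(c',y')$. It then verifies that $c\ne c'$, that both codewords lie in $P$, and that $(c',y')\in\eta(I,(c,y))$.

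The pattern and the code are built into the circuit. Since $\eta$ is certifiable, all of the circuits $E_P$ have size at most $S=R^{\alpha'}$, where $\alpha'$ depends only on $\eta$. Let $\theta=1/(4k\,16^h)$, and choose $\alpha$, depending only on $\alpha'$, so that $c_0\sigma S/\theta^2\le R^\alpha$. Lemma 2 then provides $D_0$ and $D_1$.

Let $T_P$ be a random table with independent entries, drawn from $D_1$ at the positions in $P$ and from $D_0$ elsewhere. Let $T_*$ be a random table with all entries drawn independently from $D_1$. Pass from $T_P$ to $T_*$ by changing the distribution of one entry at a time. When the other entries are fixed, $E_P$ is a nondeterministic circuit of size at most $S$ in the remaining entry. By (1), each change lowers the acceptance probability by at most $\theta$. There are at most $k\,16^h$ changes, so every fixed $P$ satisfies
$$\Pr[E_P\text{ accepts }T_P]\le\Pr[E_P\text{ accepts }T_*]+\tfrac14. \tag{3}$$

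Now fix any outcome of $T_*$. Every codeword $c$ yields a solution $s_c$. Draw an arc from $c$ to $c'\neq c$ when $s_{c'}\in\eta(I(F_{T_*}),s_c)$. This graph has out-degrees at most $\Delta$, and it does not depend on $P$. The circuit $E_P$ accepts $T_*$ exactly when both ends of some arc lie in $P$. If $P$ is drawn as in Lemma 3, this has probability at most $1/4$.

Averaging (3) over $P$ shows that $E_P$ accepts $T_P$ with probability at most $1/2$. Fix an outcome $P$ and an outcome $T$ of $T_P$ that $E_P$ rejects. The solutions of $I(F_T)$ correspond one-to-one to the $2^\kappa$ codewords lying in $P$. Since $E_P$ rejects $T$, none of these solutions has another as a neighbor. □

Theorem 1 applies Proposition 5 with an alphabet of constant size. By Proposition 3, its assumption cannot be weakened.

**THEOREM 1.** *Suppose that NP ⊄ coNP/poly, and let $0<\varepsilon<1$. Let $\eta$ be a certifiable neighborhood function for MWCNF with $|\eta(I,s)|\le2^{O(n^{1-\varepsilon})}$ on instances with $n$ variables. Then for infinitely many $n$ there is a CNF formula $F$, with $n$ variables and length at most $n^{1+\varepsilon}$, such that $I(F)$ is frozen and has exactly $2^{\lceil n^{1-\varepsilon}\rceil}$ solutions.*

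*Proof.* Let $\mathcal F$ be the set of 3-CNF formulas over $m$ variables with no repeated clause, and take $p=1$. Then $\ell=m^2+2m$, and each $F_\Psi$ has length $O(m^3)$. For large $m$ one may take $\sigma=m^4$.

Fix an integer $e>3/\varepsilon$, and put $h=1$ and $k=6m^e$. Then $n=k(4+\ell)$ and $n^\varepsilon/m^3\to\infty$. The length of $F_T$ is $O(km^3)$, which is at most $n^{1+\varepsilon}$ for large $m$. Furthermore,
$$n^{1-\varepsilon}\le k(4+\ell)/m^3=o(k).$$
Hence (2) holds for large $m$, with $\kappa=\lceil n^{1-\varepsilon}\rceil$ and with $\Delta$ equal to the assumed bound on $|\eta(I,s)|$.

The quantity $R^\alpha$ is polynomial in $m$. If circuits of this size separated $(U_0,U_1)$ for all large $m$, then Lemma 1 would place the complement of 3-SAT in NP/poly, contrary to the assumption. Proposition 5 therefore applies for infinitely many $m$. □

Theorem 2 uses an alphabet of polynomial size, so that a constant fraction of the variables select table entries.

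**THEOREM 2.** *Suppose that Hypothesis H holds. For every certifiable neighborhood function $\eta$ for MWCNF, there is a constant $\gamma>0$ with the following property. If $|\eta(I,s)|\le2^{\gamma n}$ on instances with $n$ variables, then for infinitely many $n$ there is a CNF formula $F$, with $n$ variables and length at most $n^8$, such that $I(F)$ is frozen and has at least $2^{\gamma n}$ solutions.*

*Proof.* Let $\alpha$ be given by Proposition 5. For an integer $r$ to be chosen, let $\mathcal F$ be the set of CNF formulas with $m=rh$ variables and at most $2^h$ clauses, with no literal repeated within a clause. Take $p=h$. Then
$$\ell=rh+(rh+1)r\le3r^2h.$$
When $h$ is large in terms of $r$, one may take $\sigma=4^h$. With $k=6\cdot2^h$, this gives $R=6\cdot2^{7h}\le2^{8h}$.

By Lemma 1, a separating circuit of size $R^\alpha$ would give a nondeterministic circuit of size $2^{\beta h}$ for the unsatisfiable members of $\mathcal F$. Here $\beta$ depends on $\alpha$ but not on $r$. Choose $r$ for this $\beta$ according to Hypothesis H. Then no such separating circuit exists for infinitely many $h$.

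Put $\gamma=\delta/(21r^2)$. Since $n=k(4h+\ell)\le7r^2hk$, it follows that $\gamma n\le\delta hk/3$. Thus (2) holds for large $h$, with $\kappa=\lceil\gamma n\rceil$ and $\Delta=2^{\gamma n}$, and Proposition 5 applies. Finally, $F_T$ has length $O(hR)$, which is at most $2^{8h}\le n^8$ for large $h$. □

Corollary 1 answers the question posed in the introduction. It places no restriction on the size of the neighborhoods.

**COROLLARY 1.** *Let $\eta$ be a polynomially computable neighborhood function for a problem $B$.*

(a) *Suppose that NP ⊄ coNP/poly and that $B$ is MWBS, MWB3S, MCWS, MCW3S, ZOIP, Knapsack, or the metric TSP. For every $0<\varepsilon<1$, there are instances $J$ with arbitrarily large numbers $n$ of variables, items, or cities such that $\tau_\eta(J)\ge2^{n^{1-\varepsilon}}$.*

(b) *Suppose that NP ⊄ coNP/poly and that $B$ is NPO-complete with respect to neighborhood transformations. There is $\gamma>0$, depending only on $B$, such that $\tau_\eta(J)\ge2^{|J|^\gamma}$ for infinitely many instances $J$.*

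(c) *Suppose that Hypothesis H holds and that $B$ is MWBS, MCWS, or ZOIP. There is $\gamma>0$, depending on $\eta$, such that $\tau_\eta(J)\ge2^{\gamma n}$ for instances $J$ with arbitrarily large numbers $n$ of variables and with size polynomial in $n$.*

*Proof.* Use Proposition 2, or the completeness of $B$, to transform MWCNF to $B$. Let $\eta'$ be given by Proposition 1. It is certifiable and has at most one neighbor per solution, so Theorems 1 and 2 apply to it. If $I(F)$ is frozen for $\eta'$ and has $K$ solutions, then $J=f(I(F))$ has $\tau_\eta(J)\ge K-1$.

For (a), apply Theorem 1 with $\varepsilon/3$, and let $F$ have $n_0$ variables. Then $n=O(n_0^{1+\varepsilon/3})$ and $K\ge2^{n_0^{1-\varepsilon/3}}$. The claim follows because $(1+\varepsilon/3)(1-\varepsilon)<1-\varepsilon/3$.

For (b), apply Theorem 1 with $\varepsilon=1/2$. The size $|J|$ is bounded by a polynomial in $n_0$ that depends only on $B$.

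For (c), apply Theorem 2. The number of variables is unchanged, and halving $\gamma$ absorbs the loss of one solution. □

Restarts and moves to worse solutions are common ways of escaping from local optima. Corollary 2 shows that, in the worst case, polynomial time algorithms do not escape by these means either.

**COROLLARY 2.** *Suppose that NP ⊄ coNP/poly, let $0<\varepsilon<1$, and let $M$ be a probabilistic polynomial time algorithm. For infinitely many $n$, there is an instance $I$ of MWCNF with $n$ variables and at least $2^{n^{1-\varepsilon}}$ solutions of distinct values such that every solution $s$ satisfies*
$$\Pr\big[M(I,s)\in\mathrm{SOL}(I)\setminus\{s\}\big]\le2^{-n^{1-\varepsilon}}.$$

*Proof.* Let $\kappa=\lceil n^{1-\varepsilon}\rceil$. Let $\eta(I,s)$ consist of the solutions $s'$ for which $((I,s),s',1^{2\kappa})$ belongs to the language in (GS). This function is certifiable. Each member of $\eta(I,s)$ is output with probability at least $2^{-2\kappa-1}$, so $|\eta(I,s)|\le2^{2\kappa+1}$.

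Theorem 1 gives a frozen instance with exactly $2^\kappa$ solutions. On this instance, $M(I,s)$ outputs each solution other than $s$ with probability less than $2^{-2\kappa}$. Summing over the solutions completes the proof. □

Theorem 3 shows that a weaker assumption suffices if a small fraction of the solutions may be improvable. Here the argument is a direct worst-case version of Lamport's construction.

**THEOREM 3.** *Suppose that NP ⊄ P/poly, let $0<\varepsilon<1$, and let $\eta$ be polynomially computable for MWCNF. For infinitely many $n$, there is a CNF formula $F$ with $n$ variables and length at most $n^{1+\varepsilon}$ such that $I(F)$ has at least $2^{n^{1-\varepsilon}}$ solutions, of which all but a fraction $1/n$ are local optima.*

*Proof.* Take $U_1$, $\ell$, $\sigma$, and $k$ from the proof of Theorem 1. Define $F_T$ as before, but with $\Sigma=\{0,1\}$, with no parity equations, and with all entries in $U_1$. There are $n=k(1+\ell)$ variables and $2^k$ solutions $s_c$. The earlier estimates give the required length and show that $k\ge n^{1-\varepsilon}$ for large $m$. Let $\theta=1/(kn)$. Let $S$ be a polynomial in $m$ that bounds the size of a deterministic circuit that constructs $I(F_T)$ and runs the search algorithm.

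Suppose that for all large $m$ and every distribution $D$ on $U_1$, some deterministic circuit of size $S$ finds the satisfying assignment of a formula drawn from $D$ with probability at least $\theta$. By the minimax theorem, one distribution on circuits succeeds with probability at least $\theta$ on every member of $U_1$. Some sample of $\lceil(\sigma+1)/\theta\rceil$ circuits then contains a successful circuit for every member. Running these circuits on the formulas $F_{\Psi_i}$ of Lemma 1, and checking their outputs, places 3-SAT in P/poly. This is a contradiction.

Hence, for infinitely many $m$, there is a distribution $D$ against which every circuit of size $S$ succeeds with probability less than $\theta$. Draw the table entries independently from $D$. If the search algorithm improves $s_c$, then for some $i$ its output contains the satisfying assignment of $\varphi_{i,1-c_i}$. Fix $c$, $i$, and all of the other entries. This also fixes $s_c$, which can be built into the circuit, so the event has probability less than $\theta$. The expected fraction of improvable solutions is therefore less than $k\theta=1/n$. □

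If NP ⊆ P/poly, then polynomial size circuits find global optima, and all L-locals can be removed. The assumption of Theorem 3 is therefore necessary when search algorithms may be circuits.

## 5. Conclusion and Future Directions

This paper introduced the trap order, which measures how far down the ranking of solutions a neighborhood function can fail at every solution without the help of ties. The following results were established.

1. Unless NP ⊆ coNP/poly, every polynomially computable neighborhood function for MWBS, MCWS, ZOIP, Knapsack, or the metric TSP has trap order at least $2^{n^{1-\varepsilon}}$ on infinitely many instances. A bound of $2^{|J|^\gamma}$ holds for every problem that is NPO-complete with respect to neighborhood transformations.
2. Under Hypothesis H, the bound for MWBS, MCWS, and ZOIP is $2^{\Omega(n)}$. With search by polynomial size circuits, the trap order can be kept below $2^{n/2+2}$.
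3. Every certifiable neighborhood function of size at most $2^{n^{1-\varepsilon}}$ for MWCNF has frozen instances with at least $2^{n^{1-\varepsilon}}$ solutions if and only if NP ⊄ coNP/poly.

Several questions remain open. The constant in Theorem 2 depends on the neighborhood function, and it would be useful to know whether a natural assumption gives the exponent $n/2$ of Proposition 4. Theorem 2 uses wide clauses, and no bound of the form $2^{\Omega(n)}$ is obtained here for MCW3S or the TSP. It is also open whether NP ⊄ P/poly suffices for Corollary 1(a), which would remove the exceptional solutions in Theorem 3. Finally, genetic algorithms combine several solutions in one move, and extending frozen instances to such moves is a natural next step.
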